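# On the number of random numbers in spherical Monte Carlo simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical Monte Carlo estimators of multivariate normal probabilities in $\mathbb R^d$ average over a randomly rotated copy of a fixed finite set $V$. Drawing the rotation takes about $d^2/2$ random numbers. This paper determines how many are needed if the estimator only has to keep its mean and variance for every region. The answer is exactly $2d-3$, for every $V$ not contained in a line. More generally, the first $k$ moments cost exactly $kd-k(k+1)/2$ numbers, and $k$ more when the radii are simulated. The optimal rotation is adapted to $V$. Its construction rests on a differential operator that annihilates every function of $k$ rotated points. For $d\ge4$, a topological obstruction prevents a single generator from attaining $2d-3$ for all $V$, although one with $4d-10$ inputs exists.

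**Keywords:** spherical simulation, random orthogonal matrix, computational cost, limited independence, Haar measure.

## 1. Introduction

Probit models, multiple comparisons and credit risk models all lead to the probability that a normal vector falls in a given region, cf. Genz and Bretz (2009). In high dimensions such probabilities are usually simulated. Spherical methods, going back to Deák (1980) and developed by Monahan and Genz (1997), apply a Haar distributed orthogonal matrix $T$ to a fixed finite set $V$ of directions and average over the rotated set.

Teng, Kang and Fuh (2013) take $V$ to be the normalized shortest vectors of a lattice with large kissing number. They compare estimators by the product of the variance and a cost, defined as the smallest number of independent random numbers needed for one realization. The rotation is charged $(d+2)(d-1)/2$ and each radius is charged one. Yet only the mean and the variance enter the comparison, and these do not determine the law of $T$. We therefore ask: *for a given $V$, how many random numbers are needed to reproduce the mean and the variance exactly, for all regions at once?*

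The standard exact algorithms sample the whole Haar measure and need at least $d(d-1)/2$ numbers, cf. Hurwitz (1897), Stewart (1980) and Anderson et al. (1987). The lazy sampler of Lu (2021) saves work when $T$ is applied to few vectors, but the sets $V$ used in practice span $\mathbb R^d$. Cheaper substitutes include butterfly matrices (Genz, 2000), Kac's walk (Jain et al., 2022; Pillai et al., 2026), randomized Hadamard transforms (Zilca and Mendelson, 2026) and orthogonal designs (O'Donnell et al., 2023). Their guarantees are approximate or are limited to polynomial integrands of bounded degree.

The closest exact results come from limited independence. Joffe (1974) constructed $k$-wise independent variables from $k$ seeds, and Koller and Megiddo (1994) tailored small sample spaces to a given list of constraints. Alon and Lovett (2013) and Kuperberg et al. (2017) treated permutations. Gladkov et al. (2019) studied low-dimensional measures on a cube with uniform coordinate marginals. These results concern finite or product spaces.

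In this paper we answer the question for every $V$, every dimension and every number of moments. The lower bounds are dimension counts, and the main work is to attain them. The difficulty is that each pair in $V$ imposes a constraint, and the symmetry groups of different pairs do not commute. To our knowledge, no exact method using $o(d^2)$ random numbers was previously available, even for the coordinate axes.

The remaining sections are arranged as follows. §2 determines the cost of the spherical and radial parts. §3 examines the dependence on $V$ and recomputes the costs for lattice rules. §4 concludes. All proofs are in the Appendices.

## 2. The proposed random rotations

We formulate the problem in §2.1, treat the rotation in §2.2, and add the radii in §2.3.

### 2.1. Problem formulation

Let $d\ge2$. After standardization, the target is $p_{\mathcal A}=P\{Z\in\mathcal A\}$, where $Z\sim N_d(0,I)$ and $\mathcal A$ is a Borel set. For a unit vector $u$, put $f_{\mathcal A}(u)=P\{ru\in\mathcal A\}$ with $r\sim\chi(d)$. For a finite set $V\subset S^{d-1}$, Teng et al. (2013) study
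$$
\hat p^V_*=\frac1{|V|}\sum_{v\in V}f_{\mathcal A}(Tv),\qquad
\hat p^V=\frac1{|V|}\sum_{v\in V}I_{\mathcal A}(r_vTv).
$$
In the *standard model*, $T$ is Haar distributed on $O(d)$ and the $r_v$ are independent $\chi(d)$ variables, independent of $T$. When $V=-V$, the antithetic estimator $\hat p^V_{AT}$ is $\hat p^V$ with $r_{-v}=r_v$ and one independent radius per antipodal pair.

Counting random numbers requires some regularity, since one uniform variable can be split digit by digit into infinitely many. A *generator with $n$ inputs* is a $C^1$ map defined on an open subset of $(0,1)^n$ of full measure and evaluated at independent uniform variables. It returns $T$ and, where needed, positive radii. The usual algorithms are of this form once normal variables are written as quantiles of uniform ones.

A generator *preserves the $k$th moment* of an estimator if that moment equals its value in the standard model for every $\mathcal A$. Throughout,
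$$
N_k=kd-\frac{k(k+1)}2,\qquad 1\le k\le d,
$$
is the dimension of the manifold of orthonormal $k$-frames in $\mathbb R^d$.

### 2.2. Cost reduction on the spherical integral

The first $k$ moments of $\hat p^V_*$ depend only on the laws of the finitely many tuples $(Tv_1,\dots,Tv_k)$ with $v_i\in V$. Each tuple lives on a quotient of $O(d)$ of dimension at most $N_k$. The following theorem shows that finitely many quotients together cost no more than the largest one.

**Theorem 2.2.1.** *Let $G$ be a compact Lie group with Lie algebra $\mathfrak g$, let $K_1,\dots,K_m$ be closed subgroups, and suppose that $N=\max_i\dim G/K_i\ge1$. There exist an $N$-dimensional subspace $\mathfrak m\subset\mathfrak g$, a random vector $X\in\mathfrak m$ with a smooth compactly supported density, elements $a_j\in G$, numbers $\eta_j>0$, and an integer random variable $J$ independent of $X$, such that*
$$
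T=a_J\exp(\eta_JX) \tag{1}
$$
*has a uniformly distributed image in every $G/K_i$. This $T$ is produced by a generator with $N$ inputs.*

The proof is given in Appendix A. Its idea is as follows. In Euclidean space, a sum of ridge functions is annihilated by a product of directional derivatives, cf. Diaconis and Shahshahani (1984). On $G$ the corresponding product fails, because its factors do not commute. We show that a high power of it can be repaired by terms of lower order. The repaired operator lets us exchange a small $N$-dimensional piece of mass for a smooth density without changing any of the $m$ marginals. Haar measure is then exhausted by such pieces.

Applying this to the stabilizers of tuples from $V$ gives the main result.

**Theorem 2.2.2.** *Let $V\subset S^{d-1}$ be finite and let $1\le k\le\dim\operatorname{span}V$.*

1. *There is a generator with $N_k$ inputs under which $(Tv_1,\dots,Tv_k)$ has its standard law for all $v_1,\dots,v_k\in V$. It preserves the first $k$ moments of $\hat p^V_*$.*
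2. *No generator with fewer than $N_k$ inputs preserves the $k$th moment of $\hat p^V_*$.*
3. *If $V$ is not contained in a line, then under any generator with fewer than $2d-3$ inputs, $\hat p^V_*$ has a strictly larger mean squared error than in the standard model for some convex region.*

The proof is given in Appendix B.

Thus unbiasedness costs $d-1$ numbers, the variance costs $d-2$ more, and the $k$th moment adds $d-k$. Neither the size nor the geometry of $V$ matters. The lower bounds also do not hinge on our definition of a generator. The proof shows that any $T$ preserving the $k$th moment gives probability zero to every Borel set of Hausdorff dimension less than $N_k$.

### 2.3. Cost reduction on the radial integral

For the radii, a continuous form of the device of Joffe (1974) suffices. Let $F_d$ be the distribution function of $\chi(d)$, and let $W_0,\dots,W_{k-1}$ be further independent uniform variables. Number the points of $V$, or the antipodal pairs in the antithetic case, by $j=1,2,\dots$, and set
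$$
r_j=F_d^{-1}\Big(\sum_{i=0}^{k-1}j^iW_i \bmod 1\Big). \tag{2}
$$

**Theorem 2.3.1.** *Let $V$ and $k$ be as in Theorem 2.2.2. The least number of inputs of a generator preserving the first $k$ moments of $\hat p^V$ is $N_k+k$, and it is attained by (1) and (2). The same holds for $\hat p^V_{AT}$ when $V=-V$.*

The proof is given in Appendix B.

## 3. Practical implementation

### 3.1. The linkage to vector fields on spheres

The generator in Theorem 2.2.2 is built for a particular $V$. Since its number of inputs does not depend on $V$, one might expect a single generator to serve all sets. This is false outside a few dimensions. Call a generator *universal of order $k$* if it preserves the first $k$ moments of $\hat p^V_*$ for every finite $V$.

**Theorem 3.1.1.**

1. *A universal generator of order one with $d-1$ inputs exists if and only if $d\in\{2,4,8\}$.*
2. *A universal generator of order two with $2d-3$ inputs exists if and only if $d\le3$.*
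3. *If $2k\le d$, there is a universal generator of order $k$ with $N_{2k}$ inputs. In particular, $4d-10$ inputs suffice for order two when $d\ge4$.*

The proof is given in Appendix C. Since $N_{2k}<2N_k$, not knowing $V$ costs less than a factor of two.

### 3.2. The algorithm and the computational cost

Let $E_1,\dots,E_N$ be a basis of $\mathfrak m$, and let $q$ be the quantile function of the density proportional to $\exp(-1/(1-t^2))$ on $(-1,1)$. Divide $(0,1)$ into consecutive intervals of lengths $P\{J=j\}$. One realization of (1) is obtained as follows.

1. Draw independent uniform variables $U_1,\dots,U_N$.
2. Let $J$ index the interval containing $U_1$, and replace $U_1$ by its relative position in that interval.
3. Set $X=\sum_lq(U_l)E_l$ and $T=a_J\exp(\eta_JX)$.

The table of pairs $(a_j,\eta_j)$ is infinite, but it does not depend on the region. It is built in finite stages, and after $s$ stages the remaining mass is at most $(3/4)^s$ and has a continuous density on $O(d)$. An exact method with a finite table results if that remainder is sampled by a conventional method.

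Table 1 lists the costs for the lattices proposed by Teng et al. (2013).

**Table 1.** Random numbers per realization: the count of Teng et al. (2013), and the minimum that preserves the mean and variance.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 16 | 24 |
|---|---|---|---|---|---|---|---|---|---|
| Rotation, their count | 2 | 5 | 9 | 14 | 20 | 27 | 35 | 135 | 299 |
| Rotation, minimum | 1 | 3 | 5 | 7 | 9 | 11 | 13 | 29 | 45 |
| $\hat p^V$, their count | 8 | 17 | 33 | 54 | 92 | 153 | 275 | 4455 | 196859 |
| $\hat p^V$ or $\hat p^V_{AT}$, minimum | 3 | 5 | 7 | 9 | 11 | 13 | 15 | 31 | 47 |

Crude Monte Carlo costs $d$ numbers. At minimal cost, the penalized variance ratios of $\hat p^V$ and $\hat p^V_{AT}$ are therefore $d/(2d-1)$ times their ordinary variance ratios. In particular, the cost advantage of $\hat p^V_{AT}$ over $\hat p^V$ disappears.

## 4. Conclusion

For a prescribed set of directions, the mean and variance of spherical Monte Carlo cost exactly $2d-3$ random numbers, or $2d-1$ with simulated radii. These are the numbers needed to simulate just two of its points.

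The results count random numbers and not arithmetic operations. We have not bounded the size of the stages in the table, and we claim no gain in running time. Explicit optimal generators for the root lattices would be of practical interest. We have also not determined the exact cost of a universal generator.

## Appendix A. Proof of Theorem 2.2.1

Write $dg$ for Haar probability measure and $\mathfrak k_i$ for the Lie algebra of $K_i$. For each $i$, the condition
$$
\mathfrak m+\mathfrak k_i=\mathfrak g \tag{3}
$$
holds on an open dense set of $N$-dimensional subspaces. Fix $\mathfrak m$ satisfying (3) for all $i$. Take $X$ as in §3.2, and let $\beta_\eta$ be the law of $\exp(\eta X)$.

Let $\mathcal F$ consist of the smooth functions on $G$ that are invariant under right translation by at least one $K_i$. For finite signed measures, write $\mu\sim\nu$ if $\int F\,d\mu=\int F\,d\nu$ for all $F\in\mathcal F$. This means that $\mu$ and $\nu$ have the same image in every $G/K_i$.

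Let $\mathfrak U$ be the algebra of left-invariant differential operators, in which $Y\in\mathfrak g$ acts by $YF(g)=\frac{d}{dt}F(ge^{tY})|_{t=0}$. Let $\mathfrak U_j$ denote the operators of order at most $j$. By the Poincaré–Birkhoff–Witt theorem, the associated graded algebra $\operatorname{gr}\mathfrak U$ is a polynomial ring, so it is commutative and Noetherian.

Identify $T^*G$ with $G\times\mathfrak g^*$ by left translation. Put $\Delta_i=-\sum Y^2$, where the sum runs over a basis of $\mathfrak k_i$. Its principal symbol $s_i(\xi)=\sum\xi(Y)^2$ vanishes exactly when $\xi$ annihilates $\mathfrak k_i$.

**Lemma A.1.** *Suppose that every $\mathfrak k_i$ is nonzero. There are $n\ge1$ and $D\in\mathfrak U$ with principal symbol $(s_1\cdots s_m)^n$ such that $DF=0$ for all $F\in\mathcal F$.*

*Proof.* We use the comparison of good filtrations from the theory of modules over rings of differential operators, cf. Bernstein (1971), and give the details.

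Consider the left module
$$
M=\bigoplus_{i=1}^m\mathfrak U/\mathfrak U\mathfrak k_i,\qquad e=(1,\dots,1)\in M.
$$
Let $M_j$ be the image of $\mathfrak U_j^{\oplus m}$, with $M_{-1}=0$. Then $\operatorname{gr}M$ is finitely generated over $\operatorname{gr}\mathfrak U$.

The operator $P=\Delta_1\cdots\Delta_m$ has order $2m$. For $R\in\mathfrak U_j$ and each $i$, commutativity of $\operatorname{gr}\mathfrak U$ gives
$$
PR\equiv R\Big(\prod_{l\ne i}\Delta_l\Big)\Delta_i\pmod{\mathfrak U_{j+2m-1}}.
$$
The right side lies in $\mathfrak U\mathfrak k_i$. Hence $PM_j\subset M_{j+2m-1}$, and
$$
P^ne\in M_{n(2m-1)}\qquad(n\ge1). \tag{4}
$$

Filter the submodule $\mathfrak Ue$ by $\mathfrak Ue\cap M_j$. Its graded module is a submodule of $\operatorname{gr}M$, so it has finitely many homogeneous generators. Represent them by elements $Q_le\in M_{j_l}$ with $j_l\ge0$, and let $c$ be the largest order of the $Q_l$. We claim that
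$$
\mathfrak Ue\cap M_j\subset\mathfrak U_{j+c}\,e. \tag{5}
$$
Indeed, if $w$ belongs to the left side, there are $R_l\in\mathfrak U_{j-j_l}$ such that
$$
w-\sum_lR_lQ_le\in\mathfrak Ue\cap M_{j-1}.
$$
Each $R_lQ_l$ has order at most $j+c$, so (5) follows by induction on $j$.

Take $n=c+1$. By (4) and (5), $P^ne=Qe$ for some $Q$ of order at most $n(2m-1)+c=2mn-1$. Thus $D=P^n-Q$ has the same principal symbol as $P^n$. Moreover $De=0$, which says that $D\in\mathfrak U\mathfrak k_i$ for every $i$. Since $\mathfrak k_i$ annihilates the right $K_i$-invariant functions, $D$ annihilates $\mathcal F$. ∎

**Lemma A.2.** *For all sufficiently small $\eta>0$, there is a real smooth function $b_\eta$ with $\beta_\eta\sim b_\eta\,dg$.*

*Proof.* If $N=\dim G$, then $\beta_\eta$ already has a smooth density. Otherwise every $\mathfrak k_i$ is nonzero and Lemma A.1 applies.

We use two standard facts from Hörmander (1983–1985, §8.2 and §18.1).

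- The wave front set of a smooth compactly supported density on an embedded submanifold is contained in the conormal bundle of that submanifold.
- Let $L$ be a differential operator on a compact manifold whose principal symbol does not vanish on a closed conic set $\Gamma$ of nonzero covectors. Then there is a pseudodifferential operator $B$ such that $u-LBu$ is smooth for every distribution $u$ with wave front set in $\Gamma$.

For small $\eta$, the measure $\beta_\eta$ is such a density on the image under $\exp$ of a small ball in $\mathfrak m$. The tangent spaces of this submanifold, translated on the left to the identity, are close to $\mathfrak m$ and so satisfy (3). A nonzero conormal vector $\xi$ therefore cannot annihilate any $\mathfrak k_i$. Hence $s_1(\xi)\cdots s_m(\xi)>0$ on the wave front set of $\beta_\eta$.

The transpose $D^t$ with respect to $dg$ has the same principal symbol as $D$, because that symbol is even. It follows that
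$$
\beta_\eta=D^t\psi+b_\eta
$$
for a distribution $\psi$ and a smooth function $b_\eta$. Taking real parts, we may assume that both are real. For $F\in\mathcal F$,
$$
\int F\,d\beta_\eta-\int Fb_\eta\,dg=\langle\psi,DF\rangle=0. \qquad ∎
$$

The function $b_\eta$ need not be positive, and the next step does not require it to be. Write $a\beta_\eta$ for the law of $a\exp(\eta X)$.

**Lemma A.3.** *There is a countable convex combination $\mu$ of measures $a\beta_\eta$ such that $\mu\sim dg$.*

*Proof.* Let $f$ be continuous and strictly positive on $G$, and put $\delta=\frac14\min f$. The measure $\int f(a)\,(a\beta_\eta)\,da$ has density
$$
f_\eta(g)=\int f(gh^{-1})\,d\beta_\eta(h).
$$
Choose $\eta$ so small that Lemma A.2 applies and $|f_\eta-f|\le\delta$.

The class $\mathcal F$ is invariant under left translations, so $a\beta_\eta\sim b_\eta(a^{-1}g)\,dg$ for every $a$. Integrating over $a$ gives
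$$
f_\eta\,dg\sim H\,dg,\qquad H(g)=\int f(a)\,b_\eta(a^{-1}g)\,da.
$$
By uniform continuity of $b_\eta$, there is a finite Riemann sum
$$
S(g)=\sum_lw_l\,b_\eta(a_l^{-1}g),\qquad w_l>0,
$$
with $|S-H|\le\delta$ on $G$. The positive measure $\nu=\frac12\sum_lw_l\,(a_l\beta_\eta)$ satisfies
$$
\nu\sim\tfrac12S\,dg\sim\tfrac12(f_\eta+S-H)\,dg.
$$
Set $f'=f-\frac12(f_\eta+S-H)$. Since $|f_\eta+S-H-f|\le2\delta\le f/2$, we obtain
$$
f\,dg\sim\nu+f'\,dg,\qquad \tfrac14f\le f'\le\tfrac34f.
$$

The function $f'$ is again continuous and strictly positive, so this step can be repeated. Starting from $f=1$, after $s$ steps we have
$$
dg\sim\nu_1+\dots+\nu_s+f^{(s)}dg,\qquad 0<f^{(s)}\le(3/4)^s.
$$
The constants belong to $\mathcal F$, so the masses of the $\nu_s$ sum to one. Letting $s\to\infty$ shows that $\mu=\sum_s\nu_s$ satisfies $\mu\sim dg$. ∎

The measure $\mu$ is the law of a variable of the form (1). In the algorithm of §3.2, the rescaled $U_1$ is uniform and independent of $J$. The algorithm is smooth wherever $U_1$ lies in the interior of one of the intervals. It is therefore a generator with $N$ inputs, and the theorem is proved. ∎

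## Appendix B. Proofs of Theorems 2.2.2 and 2.3.1

**Upper bounds.** Apply Theorem 2.2.1 to $G=O(d)$ and the stabilizers of all tuples in $V^k$. A tuple of rank $l$ has an orbit of dimension $N_l\le N_k$, and some tuple has rank $k$. We obtain a generator with $N_k$ inputs under which every $k$-tuple has its standard law. Expanding the powers of $\hat p^V_*$ proves Theorem 2.2.2(1).

For distinct integers $j_1,\dots,j_k$, the Vandermonde matrix $(j_l^{\,i})$ is integral and nonsingular. It defines a surjective endomorphism of $(\mathbb R/\mathbb Z)^k$, which preserves the uniform distribution. Thus any $k$ distinct radii in (2) are independent $\chi(d)$ variables, and they are independent of $T$. Every $k$-tuple of points $r_vTv$ then has its standard law. This proves the upper bound in Theorem 2.3.1.

**Lower bounds.** For $\hat p^V$ and $\hat p^V_{AT}$, put $z_v=r_vTv$. For $\hat p^V_*$, put $z_v=Tv$ and use only cones over Borel subsets of the sphere, for which $f_{\mathcal A}=I_{\mathcal A}$. Define the symmetric finite measure
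$$
\Lambda=\sum_{(v_1,\dots,v_k)\in V^k}\operatorname{law}(z_{v_1},\dots,z_{v_k}),
$$
and let $\Lambda_0$ be the same measure in the standard model. The $k$th moment of the estimator is $|V|^{-k}\Lambda(\mathcal A^k)$.

For disjoint sets $\mathcal A_1,\dots,\mathcal A_k$, inclusion–exclusion gives
$$
k!\,\Lambda(\mathcal A_1\times\dots\times\mathcal A_k)
=\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}\,
\Lambda\Big(\Big(\bigcup_{i\in I}\mathcal A_i\Big)^k\Big).
$$
Such products determine a measure on the set of tuples with distinct entries. If the $k$th moment is preserved, then $\Lambda=\Lambda_0$ on that set.

Choose linearly independent $v_1,\dots,v_k\in V$. According to the estimator, the tuple $\mathbf z=(z_{v_1},\dots,z_{v_k})$ lies in
$$
\mathcal M=\{(gv_1,\dots,gv_k):g\in O(d)\}
$$
or in
$$
\mathcal M=\{(t_1gv_1,\dots,t_kgv_k):g\in O(d),\ t_i>0\}.
$$
These are manifolds of dimensions $N_k$ and $N_k+k$, and their tuples have distinct entries.

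Only tuples from $V$ with the same Gram matrix as $(v_1,\dots,v_k)$ contribute to $\Lambda_0$ on $\mathcal M$. They contain no equal or antipodal entries, so their radii are independent in the standard model. Hence $\Lambda_0|_{\mathcal M}$ is absolutely continuous with respect to volume on $\mathcal M$. Since
$$
\operatorname{law}(\mathbf z)\le\Lambda|_{\mathcal M}=\Lambda_0|_{\mathcal M}, \tag{6}
$$
the law of $\mathbf z$ is absolutely continuous as well.

A set of Hausdorff dimension less than $\dim\mathcal M$ has zero volume in $\mathcal M$, and locally Lipschitz maps do not increase Hausdorff dimension. A generator therefore needs at least $\dim\mathcal M$ inputs. This proves Theorem 2.2.2(2) and completes the proof of Theorem 2.3.1.

**Convex regions.** Suppose that the mean squared error of $\hat p^V_*$ under $T$ is at most its standard value for every convex region. Let $\sigma$ be the uniform probability measure on $S^{d-1}$, and let $h$ be smooth with $\int h\,d\sigma=0$.

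For small $\varepsilon>0$, the function $F_d^{-1}(\frac12+\varepsilon h)$ is $C^2$-close to a positive constant. It is thus the radial function of a convex body $\mathcal A$, and $f_{\mathcal A}=\frac12+\varepsilon h$. Put
$$
\mathcal Q(h)=E\Big(\sum_{v\in V}h(Tv)\Big)^2,
$$
and let $\mathcal Q_0(h)$ be its standard value. The assumption gives $\mathcal Q(h)\le\mathcal Q_0(h)$ for all such $h$.

In particular $\mathcal Q(h\circ g)\le\mathcal Q_0(h\circ g)=\mathcal Q_0(h)$ for all $g\in O(d)$. On the other hand,
$$
\int\mathcal Q(h\circ g)\,dg=\mathcal Q_0(h),
$$
because $gT$ is Haar distributed when $g$ is Haar distributed and independent of $T$. By continuity in $g$, we get $\mathcal Q(h)=\mathcal Q_0(h)$.

Take $k=2$ in the definition of $\Lambda$. By polarization, $\Lambda-\Lambda_0$ annihilates $h\otimes h'$ for all smooth $h,h'$ of mean zero. It also has total mass zero. Writing $\tau$ for its marginal, we conclude that
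$$
\Lambda-\Lambda_0=\sigma\otimes\tau+\tau\otimes\sigma.
$$
By Fubini's theorem, the right side vanishes on all Borel subsets of $\mathcal M=\{(u,u'):u\cdot u'=v_1\cdot v_2\}$. So (6) holds, and at least $N_2=2d-3$ inputs are needed. This proves Theorem 2.2.2(3). ∎

## Appendix C. Proof of Theorem 3.1.1

Let $\mathbb V_k$ be the manifold of orthonormal $k$-frames, with uniform probability measure $\sigma_k$. Here $\mathfrak g$ is the space of skew-symmetric matrices. If $x\in\mathbb V_k$ spans $E$, its stabilizer has Lie algebra $\mathfrak k_x=\bigwedge^2E^\perp$.

**Necessity in (1) and (2).** Let $\Phi$ be a universal generator of order $k$ with $N_k$ inputs. Apply (6) with $V$ equal to the set of columns of $x$. It gives
$$
\operatorname{law}(\Phi(U)x)\le k!\,\sigma_k\qquad\text{for every }x\in\mathbb V_k.
$$
Fix $u$ in the domain of $\Phi$. Let $\mathcal J_x$ be the absolute Jacobian of $u\mapsto\Phi(u)x$ relative to $\sigma_k$. For a small ball $B$ about $u$, the area formula yields
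$$
|B|\le k!\,\sigma_k(\Phi(B)x)\le k!\int_B\mathcal J_x.
$$
Shrinking $B$ shows that $\mathcal J_x(u)\ge1/k!$ for every $x$. Hence the fixed subspace $\Phi(u)^{-1}d\Phi_u(\mathbb R^{N_k})$ of $\mathfrak g$ is a complement of every $\mathfrak k_x$. It trivializes the vector bundle
$$
\mathcal E=\mathfrak g/\mathfrak k_x\cong{\textstyle\bigwedge^2}E\oplus(E\otimes E^\perp)
$$
over the Grassmannian of $k$-planes $E$.

For $k=1$, this is the tangent bundle of $\mathbb{RP}^{d-1}$. Then $S^{d-1}$ is parallelizable, which forces $d\in\{2,4,8\}$ by Bott and Milnor (1958) and Kervaire (1958).

For $k=2$ and $d\ge4$, we compute Stiefel–Whitney classes from the identity $(E\otimes E^\perp)\oplus(E\otimes E)=E^{\oplus d}$.

- Suppose that $d$ is even. Restrict to the planes $E=\gamma\oplus\mathbb Re_3$, where $\gamma$ runs over the lines in $\mathbb R^2$. There $w_1(E\otimes E)=0$ and $w_1(\bigwedge^2E)=w_1(\gamma)$. So $w_1(\mathcal E)=(d+1)w_1(\gamma)\ne0$.
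- Suppose that $d$ is odd. Restrict to the complex lines $E=L$ in $\mathbb C^2\subset\mathbb R^d$. There $\bigwedge^2E$ is trivial, and $E\otimes_{\mathbb R}E\cong\mathbb C\oplus(L\otimes_{\mathbb C}L)$ has $w_2=0$. So $w_2(\mathcal E)=d\,w_2(L)\ne0$.

Both cases contradict triviality.

**Sufficiency in (1) and (2).** For $d=2,4,8$, let $T$ be left multiplication by a uniform unit complex number, quaternion or octonion. Then $Tv$ is uniform for every unit vector $v$, and $d-1$ inputs suffice. For $d=2,3$, Haar measure itself needs only $d(d-1)/2=2d-3$ inputs.

**Proof of (3).** The skew-symmetric matrices of rank at most $2k$ form an algebraic cone of codimension $\binom{d-2k}2$, cf. Friedland and Krattenthaler (2007). Its dimension is therefore $N_{2k}$, and a generic subspace of codimension $N_{2k}$ meets it only at zero. Let $\mathfrak m$ be the orthogonal complement of such a subspace.

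A matrix in $\mathfrak k_x^\perp$ vanishes as a bilinear form on $E^\perp\times E^\perp$, so it has rank at most $2k$. Thus $\mathfrak m^\perp\cap\mathfrak k_x^\perp=0$, that is, $\mathfrak m+\mathfrak k_x=\mathfrak g$ for every $x$.

Define $\beta_\eta$ from this $\mathfrak m$ as in Appendix A. By compactness of $\mathbb V_k$, the map $(Y,x)\mapsto(x,e^Yx)$ is a submersion for $Y$ near zero in $\mathfrak m$. So for small $\eta$, the operator $\int\pi(g)\,d\beta_\eta(g)$ has a smooth kernel, where $\pi$ is the natural representation of $O(d)$ on $L^2(\mathbb V_k)$.

For an irreducible representation $\pi_\lambda$ occurring in $\pi$, let $d_\lambda$ be its dimension and $c_\lambda\ge0$ its Casimir eigenvalue, and put $B_\lambda=\int\pi_\lambda\,d\beta_\eta$. The Casimir element acts on $\mathbb V_k$ as a differential operator, so smoothness of the kernel gives
$$
\|B_\lambda\|\le C_s(1+c_\lambda)^{-s}\qquad\text{for every }s.
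$$
By Weyl's law, $\sum_\lambda d_\lambda^2(1+c_\lambda)^{-s}$ converges for large $s$. Hence
$$
b_\eta(g)=\operatorname{Re}\sum_\lambda d_\lambda\operatorname{tr}\big(B_\lambda\pi_\lambda(g)^{-1}\big)
$$
is continuous, the sum being over the distinct $\lambda$ occurring in $\pi$.

By Schur orthogonality, $b_\eta\,dg$ and $\beta_\eta$ induce the same operator on $L^2(\mathbb V_k)$. Taking adjoints and using continuity, they give the same integral to every function $g\mapsto h(gx)$ with $h$ continuous and $x\in\mathbb V_k$.

This class of functions is invariant under left translations and contains the constants. The proof of Lemma A.3 used only these two properties and the existence of a continuous $b_\eta$. It therefore produces a generator with $N_{2k}$ inputs under which $Tx\sim\sigma_k$ for every $x\in\mathbb V_k$. Any $k$ vectors lie in the span of some such $x$, so this generator is universal of order $k$. ∎
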